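# A Sharp Window Threshold for the On-line Design of Weak Physical Watermarks

Claude

*Autonomous unpublished manuscript*

**Abstract.** The on-line watermark design of Liu, Yan, Mo and Johansson estimates the first $3n-1$ Markov parameters of an unknown plant of order $n$ and extrapolates the rest. This paper determines when such a window is long enough. Let the spectral radius be at most $\rho$, let $\kappa=(1+\rho)/(1-\rho)$, and let $\delta$ be the watermark budget. We first consider all learners that read $L\sim\alpha n$ empirical Markov parameters at $J$ prescribed times, with $\delta JL^2$ below a small constant. For normalized plants with at least two inputs, the minimax learning time is $\Theta(n/\delta)$ if $\alpha>\kappa$, and exponential in $n$ if $\alpha<\kappa$. When the poles are known, we find the exponent exactly. The window $3n-1$ thus has a threshold at $\rho=1/2$. We then treat the original algorithm, which updates at every step. For $\rho>1/2$ and $\delta\le n^{-30}$, we construct plants on which it takes exponentially long to settle. With a longer window and no extrapolation, time polynomial in $n/\delta$ suffices.

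## I. Introduction

A cyber-physical system can be deceived by an adversary who records its sensor data and plays them back later. A physical watermark is a private random input whose effect is missing from the replayed data [3], [4]. Choosing the watermark and predicting its effect both require a model of the plant.

Liu *et al.* [1] showed that the model can be learned during operation. Their algorithm maintains estimates of $3n-1$ Markov parameters, fits an order-$n$ model to them, and converges almost surely to the optimal design. They reported long learning times already in dimensions five and ten, and asked about the rate of convergence and about better methods for high dimensions. We show that the number of Markov parameters can decide between polynomial and exponential learning time.

### A. Previous Work

The journal version [2] keeps the same window. It bounds the almost sure rate for a fixed plant, without determining the dependence on $n$.

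Finitely many Markov parameters can be learned at polynomial cost [5], but internal parameters can be much harder. Tsiamis and Pappas [6] proved exponential lower bounds for the matrices of under-actuated systems. Bakshi *et al.* [7] gave lower bounds for nearly unobservable systems. The closest work is by Sun, Li and Mo [8]. They showed that the Ho–Kalman algorithm is ill-conditioned, and that unbiased estimation of real poles needs superpolynomially many samples.

These bounds do not transfer to watermark design, which needs only the impulse response and the output noise covariance. Indeed, Theorem 1(a) below solves it to fixed accuracy in time $O(n/\delta)$. The obstruction found here comes from the window, and it remains when the poles are known.

Several tools are borrowed. The constant $\kappa$ is the known transition point for the Taylor coefficients of powers of a Blaschke factor; see [9] and its references. The energy outside a window is related to Pták's problem on powers of contractions [10]. We estimate it with the incomplete polynomials of Lorentz [11] and Saff and Varga [12]. Lemma 4 is a crude form of the derivative bounds of Kane and of Kelley and Meka [13].

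### B. Outline

The contributions are the following.

1. For learners that update in blocks under a weak watermark, we locate the critical window at $\kappa n$. We give the minimax order of the learning time above it. Below it we give an exponential lower bound, whose exponent is exact for known poles (Theorem 1).
2. For $\rho>1/2$ and a polynomially small budget, we prove an exponential lower bound for the fully adaptive algorithm of [1] (Theorem 2).
3. We show that the estimator and exploration rule of [1] reach any fixed accuracy in polynomial time, provided that $L\sim\alpha n$ with $\alpha>\kappa$, $\delta\le1/L$, and the model fit is omitted (Theorem 3).

Sections II and III describe the plant and the learners. Section IV contains the results, Section V evaluates the exponent, and Section VI concludes. Two proofs are deferred to the appendices.

### Notations

For a sequence of matrices, $\|H\|^2=\sum_{\tau\ge0}\|H_\tau\|_F^2$ and $\|H\|_L^2=\sum_{\tau<L}\|H_\tau\|_F^2$. The $j$th coordinate vector is $e_j$. Constants may depend on the parameters that a statement fixes, but never on $n$, $J$, $\delta$ or the plant.

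## II. Problem Formulation

As in [1], the plant is
$$x_{k+1}=Ax_k+B\phi_k+w_k,\qquad y_k=Cx_k+v_k,$$
with $x_k\in\mathbb R^n$, $y_k\in\mathbb R^m$ and watermark $\phi_k\in\mathbb R^p$. The noises are independent, white and Gaussian, with covariances $Q,R>0$. The plant starts in its unwatermarked steady state and is not attacked during learning. With $H_\tau=CA^\tau B$ and $\phi_t=0$ for $t<0$,
$$y_k=\sum_{\tau\ge0}H_\tau\phi_{k-1-\tau}+\vartheta_k,\tag{1}$$
where $\vartheta$ is a stationary Gaussian process. We write $\mathscr W$ for the covariance of $\vartheta_k$.

Fix $m$, $p$ and $\rho\in(0,1)$, and put $\kappa=(1+\rho)/(1-\rho)$. The class $\mathcal C(n,\rho)$ consists of the controllable and observable plants of order $n$ that have distinct eigenvalues of modulus at most $\rho$ and satisfy
$$\|H\|=1,\qquad I\le\mathscr W\le2I.$$
This normalization excludes plants that are hard only because their gain is small or their noise is large.

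## III. Physical Watermarking Scheme

We take the identity as the LQG weight, as in the simulations of [1]. The optimal covariance $U$ maximizes $\operatorname{tr}(U\mathcal P)$ over $U\ge0$ subject to $\operatorname{tr}(U\mathcal X)\le\delta$, where
$$\mathcal P=\sum_{\tau\ge0} H_\tau^T\mathscr W^{-1}H_\tau,\qquad \mathcal X=I+\sum_{\tau\ge0} H_\tau^TH_\tau.\tag{2}$$
A nonzero covariance $\hat U$, once scaled to the budget, attains the fraction
$$\operatorname{eff}(\hat U)=\frac{\operatorname{tr}(\hat U\mathcal P)}{\operatorname{tr}(\hat U\mathcal X)\,\lambda_{\max}(\mathcal X^{-1}\mathcal P)}$$
of the optimal value. The detector subtracts the sum in (1) from $y_k$, so it also needs an estimate of $H$.

The algorithm of [1] applies $\phi_t=U_t^{1/2}\zeta_t$, with independent standard Gaussian vectors $\zeta_t$, and computes
$$H_{k,\tau}=\frac1{k+1}\sum_{t=\tau+1}^k y_t\phi_{t-\tau-1}^TU_{t-\tau-1}^{-1},\qquad 0\le\tau<L,\tag{3}$$
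for $L=3n-1$. It fits a model to these estimates and solves the design problem for that model, obtaining $U_{k,*}$. It then sets
$$U_{k+1}=U_{k,*}+\delta(k+1)^{-\beta}I,\qquad 0\le\beta<1.\tag{4}$$
We take $U_0=\delta I$. Apart from (3), the design uses the outputs only to estimate $\mathscr W$.

To find out what any use of (3) can achieve, we introduce a class of learners.

**Definition 1.** An *$(L,J)$-learner* with horizon $T$ divides the times $0,\dots,T$ in advance into at most $J$ consecutive blocks. Before each block it chooses a positive definite covariance, at most $2\delta I$, to be used throughout that block. At the last time $k$ of each block it reads $H_{k,0},\dots,H_{k,L-1}$. It knows $n$, $\rho$, $\mathscr W$ and its own watermark, and it has unlimited memory and computation. At the end it returns $\hat U$ and $\hat H$.

The *watermark goal* is $\operatorname{eff}(\hat U)\ge3/4$. The *detector goal* is $\|\hat H-H\|\le1/2$. Let $T^*$ be the least horizon at which some $(L,J)$-learner meets both goals with probability at least $3/4$ on every plant in $\mathcal C(n,\rho)$. Let $T^\circ\le T^*$ be the same quantity when the learner is also told the poles.

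## IV. Main Results

For $1<\alpha<\kappa$, define
$$\Psi(\alpha)=2\operatorname{artanh}\omega-2\alpha\operatorname{artanh}\frac{\omega}{\alpha},\qquad \omega=\sqrt{\frac{\kappa^2-\alpha^2}{\kappa^2-1}}.\tag{5}$$
This function is continuous. It is positive because $\operatorname{artanh}$ is strictly convex on $[0,1)$.

### A. Plants That Hide Their Response

Let $\eta(n,L)$ be the infimum of $\|h\|_L^2/\|h\|^2$ over nonzero real sequences $h_\tau=\sum_{i=1}^nc_i\lambda_i^\tau$ with $|\lambda_i|\le\rho$.

**Lemma 1.** *Let $n\to\infty$ and $L/n\to\alpha$.*

*(a) If $\alpha>\kappa$, then $1-\eta(n,L)\le e^{-cn}$ for some $c>0$ and all large $n$.*

*(b) If $1<\alpha<\kappa$, then $\eta(n,L)=e^{-n\Psi(\alpha)+o(n)}$.*

*(c) Whenever $n<L<\kappa n$, there is a sequence $g_\tau=\sum_{i=1}^nb_i\lambda_i^\tau$, with distinct $\lambda_i\in(0,\rho)$ and real $b_i\ne0$, such that*
$$\|g\|=1,\qquad \|g\|_L^2\le10\kappa nL\,e^{-n\Psi(L/n)}.$$

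*Proof.* See Appendix A. ∎

For a unit vector $a\in\mathbb R^p$, consider the plant
$$A=\operatorname{diag}(\lambda_i),\quad B=ba^T,\quad C=e_1\mathbf 1^T,\quad R=I,\quad Q=\varepsilon I.\tag{6}$$
It has $H_\tau=g_\tau e_1a^T$ and belongs to $\mathcal C(n,\rho)$ for small $\varepsilon$. The choices $a=e_1$ and $a=e_2$ are exponentially close on the window. Yet the optimal watermark of either plant has no effect at all on the other.

On any finite horizon, the law of $\vartheta$ converges in total variation to that of $v$ as $\varepsilon\to0$. Replacing $\vartheta$ by $v$ therefore changes all probabilities by an arbitrarily small amount, uniformly over learners. In the lower bounds we choose $\varepsilon$ after the horizon and compute with $\vartheta=v$.

### B. Inference on $H_\tau$

Let $U_t\le2\delta I$ be determined by $y_0,\dots,y_t,\phi_0,\dots,\phi_{t-1}$. For deterministic vectors $a_s$, successive conditioning gives
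$$\mathbb E\exp\Big(\sum_s a_s^T\phi_s\Big)\le\exp\Big(\delta\sum_s\|a_s\|^2\Big).\tag{7}$$

**Lemma 2.** *Suppose also that $U_t\ge\delta(t+1)^{-\beta}I$, with $0\le\beta<1$ and $\delta\le1/L$. For every plant in $\mathcal C(n,\rho)$ and every $K\ge L$,*
$$\mathbb E\sup_{k\ge K}\|H_{k,\cdot}-H\|_L^2=O\Big(\frac{L}{\delta K^{1-\beta}}\Big).$$

*Proof.* Put $\xi_s=U_s^{-1/2}\zeta_s$. With $s$ ranging over $0\le s<k-\tau$, equation (1) gives
$$\begin{aligned}(k+1)H_{k,\tau}={}&\sum_s\vartheta_{s+\tau+1}\xi_s^T+\sum_s\Big(\sum_{j>\tau}H_j\phi_{s+\tau-j}\Big)\xi_s^T\\&+\sum_{j\le\tau}H_j\sum_s\phi_{s+\tau-j}\xi_s^T.\end{aligned}\tag{8}$$
In the inner sum with $j=\tau$, subtract $I$ from each summand. Every sum over $s$ is then a martingale. Indeed, each summand has mean zero given the whole sequence $\vartheta$ and all the $\zeta$'s before the latest one that it contains.

The increments have second moments $O((s+1)^\beta/\delta)$ in the first sum and $O((s+1)^\beta)$ in the others. Moreover, $\sum_{j<L}\|H_j\|_F\le\sqrt L\le\delta^{-1/2}$. Doob's inequality on the ranges $2^iK\le k<2^{i+1}K$ now gives a contribution $O(K^{\beta-1}/\delta)$ for each $\tau$.

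The remaining bias is $-(\tau+1)H_\tau/(k+1)$. Its total squared norm is at most $L^2/K^2\le L/K$. ∎

An accurate response yields an accurate design. Suppose that $\|\hat H-H\|\le\epsilon\le1$, and form $\hat{\mathcal P},\hat{\mathcal X}$ from $\hat H$ by (2). Each is within $3\epsilon$ of the true matrix in operator norm. Since $\mathcal X,\hat{\mathcal X}\ge I$ and $\mathcal P\le I$, the quotient $z^T\mathcal Pz/z^T\mathcal Xz$ changes by at most $6\epsilon$. Its maximum is at least $1/(4p)$, because $\operatorname{tr}\mathcal P\ge1/2$ and $\mathcal X\le2I$. Hence an optimal covariance $\hat U$ for the estimated problem that uses the full budget satisfies
$$\operatorname{eff}(\hat U)\ge1-48p\epsilon,\qquad|\operatorname{tr}(\hat U\mathcal X)-\delta|\le3\epsilon\delta.\tag{9}$$

### C. The Critical Window

**Theorem 1.** *Fix $m\ge1$, $p\ge2$, $\rho\in(0,1)$ and $\alpha>1$. There is $c_0\in(0,1]$ such that the following holds as $n\to\infty$, whenever $L/n\to\alpha$ and $0<\delta\le c_0/(JL^2)$.*

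*(a) If $\alpha>\kappa$, then $T^\circ$ and $T^*$ are both $\Theta(n/\delta)$.*

*(b) If $\alpha<\kappa$, then*
$$T^*\ge T^\circ=\delta^{-1}e^{n\Psi(\alpha)+o(n)}.$$
*The lower bound holds for either goal alone, even if $A,C,Q,R$ are known.*

*(c) If $2<\alpha<\kappa$, then also $T^*\le\delta^{-1}e^{2n\Psi(\alpha/2)+o(n)}$.*

*Proof.* **Upper bounds.** Use one block with covariance $\delta I$. By Lemma 2 with $\beta=0$, with probability at least $3/4$ we have
$$\|H_{T,\cdot}-H\|_L\le r,\qquad r=O\big(\sqrt{L/(\delta T)}\big).$$
By (9), it suffices to obtain $\|\hat H-H\|\le1/(200p)$.

- For (a), extend the estimates by zeros. The error is at most $r+\sqrt{1-\eta(n,L)}$.
- For (b), fit each entry by least squares on the window, using the real sequences with the known poles. The error is at most $r/\sqrt{\eta(n,L)}$.
- For (c), return the response of any plant in the class that is within $r$ of the estimates on the window. Each entry of the error is a sum of at most $2n$ exponentials. The error is therefore at most $2r/\sqrt{\eta(2n,L)}$.

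Lemma 1 now gives the three upper bounds.

**Lower bound in (a).** Fix $n$ distinct poles in $(0,\rho)$. The span of their exponentials has dimension $n$. It contains $e^{cn}$ unit vectors at mutual distances greater than $1$, which can be chosen with all coefficients nonzero. Use them in (6) with $a=e_1$.

For each such plant, the KL divergence of the complete data from the data of the zero response is at most $\delta(T+1)$. Meeting the detector goal identifies the plant. Fano's inequality gives $\delta T=\Omega(n)$.

**Lower bound in (b).** Take $g$ from Lemma 1(c), and compare the plants (6) for two vectors $a,a'$.

For the watermark goal, take $a=e_1$ and $a'=e_2$. On the plant with vector $e_j$,
$$\operatorname{eff}(\hat U)=\frac{2\hat U_{jj}}{\operatorname{tr}\hat U+\hat U_{jj}},$$
so the goal requires $\hat U_{jj}\ge\frac35\operatorname{tr}\hat U$. For the detector goal, take $a=e_1$ and $a'=-e_1$. In each case, no answer meets the goal on both plants. By Pinsker's inequality, success forces the KL divergence between the two laws of the learner's observations to be at least $1/4$.

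Only the first sensor depends on $a$, so we may treat the others as private randomness and let $y$ be scalar. In each block, reveal all the $\zeta_t$ and the first $L$ outputs. Suppose that $N\ge1$ times remain in the block. Let $Z$ be the $N\times pL$ matrix whose rows, indexed by these times, are $(\zeta_{t-1}^T,\dots,\zeta_{t-L}^T)$. Let $\Pi$ be the orthogonal projection onto its column space, and also reveal $\Pi y$. Since the covariance is constant within the block, the revealed data determine the readings (3).

Condition on the data revealed in earlier blocks and on the $\zeta_t$ of this block. The outputs of the block are then Gaussian with identity covariance. Their means under the two plants differ by
$$\Delta_t=\sum_{\tau\ge0} g_\tau(a-a')^T\phi_{t-1-\tau}=\Delta'_t+\Delta''_t,$$
where $\Delta'_t$ collects the lags $\tau<L$. By (7),
$$\mathbb E\Delta_t^2\le8\delta,\qquad\mathbb E(\Delta_t')^2\le8\delta\|g\|_L^2,\qquad\mathbb E(\Delta''_t)^2\le8\delta,\qquad\mathbb E(\Delta''_t)^4=O(\delta^2).$$
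In the chain rule for the KL divergence, the block therefore contributes at most
$$4\delta L+8\delta N\|g\|_L^2+\mathbb E\|\Pi\Delta''\|^2.$$

We claim that the last term is $O(\delta L^2)$, however long the block is. The variable $\Delta''_t$ is determined before any entry of row $t$ of $Z$ is drawn. Each coordinate of $Z^T\Delta''$ is thus a martingale sum, and
$$\mathbb E\|Z^T\Delta''\|^2\le8\delta pLN.$$
Consequently the event $Z^TZ\ge NI/2$ contributes at most $16\delta pL$.

Each entry of $Z^TZ-NI$ is a centered Gaussian quadratic form with variance at most $2N$. Its fourth moment is therefore $O(N^2)$. Hence $\mathbb E\|Z^TZ-NI\|_F^4=O(L^4N^2)$, and the complementary event has probability $O(L^4/N^2)$. Since $\mathbb E\|\Delta''\|^4=O(\delta^2N^2)$, Cauchy–Schwarz bounds its contribution by $O(\delta L^2)$. This proves the claim.

Summing over the blocks, success requires
$$\tfrac14\le O(\delta JL^2)+8\delta(T+1)\|g\|_L^2.$$
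For small $c_0$ this gives $T+1\ge1/(64\delta\|g\|_L^2)$. Lemma 1(c) completes the proof. ∎

For $L=3n-1$ we have $\alpha=3$, and $\kappa=3$ exactly when $\rho=1/2$. Under the hypotheses of Theorem 1, this window is therefore order-optimal for $\rho<1/2$. It costs an exponential factor for every $\rho>1/2$.

**Remark 1.** Some restriction on $J$ is necessary. A learner that stores (3) after every step can recover the outputs by differencing, and can then form a longer window. The algorithm of [1] also updates at every step, so it needs a separate argument.

### D. The Algorithm of Liu et al.

Let $m=p=1$. Then $\mathcal X=2$ and $U=\delta/2$ on the whole class. Given $h=(H_{k,0},\dots,H_{k,3n-2})$, the algorithm of [1] proceeds as follows.

1. It finds the $\theta\in\mathbb R^n$ that minimizes $\sum_{j=0}^{2n-2}\big(h_{j+n}+\sum_{i<n}\theta_ih_{j+i}\big)^2$.
2. It computes the roots $\hat\lambda_i$ of $z^n+\sum_{i<n}\theta_iz^i$, and fits $\sum_i\Omega_i\hat\lambda_i^\tau$ to $h$ by least squares.
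3. It sets
$$F(h)=\sum_{i,j}\frac{\Omega_i\Omega_j}{1-\hat\lambda_i\hat\lambda_j},\qquad U_{k,*}=\frac{\delta}{1+F(h)}.$$

A fallback is needed when a minimizer is not unique, when $F(h)$ is undefined or not positive, or when the estimate of $\mathscr W$ is not positive. The version in [2] also discards unstable fits. To cover these conventions, we allow $U_{k,*}$ to be overridden at any step by any value in $[0,\delta]$ determined by the past.

Call step $k$ *accurate* if it is not overridden and $|U_{k,*}-U|\le U/3$. By [1], [2], all sufficiently late steps of their algorithms are accurate almost surely.

**Theorem 2.** *Fix $\rho\in(1/2,1)$, $\beta\in[0,1)$ and $0<\gamma<\Psi(3)/(1+\beta)$. There are single-input, single-output plants in $\mathcal C(n,\rho)$ for which the algorithm above satisfies*
$$\Pr\big(\text{every step }k\ge e^{\gamma n}\text{ is accurate}\big)\longrightarrow0\qquad(n\to\infty),$$
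*uniformly over $0<\delta\le n^{-30}$ and over the fallback rule.*

*Proof.* See Appendix B. ∎

The power $30$ has not been optimized. The proof uses only that $F$ is homogeneous of degree two and is a ratio of polynomials of degree $O(n^3)$. No other fitting step with these two properties avoids the bound.

### E. A Design for High Dimension Systems

Keep (3) and (4), and omit the model fit. Let $\hat H_k$ be $(H_{k,\tau})_{\tau<L}$ extended by zeros, and compute $U_{k,*}$ from $\hat H_k$ through (2). For $m>1$ we assume that $\mathscr W$ is given. For $m=1$ it does not affect $U_{k,*}$.

**Theorem 3.** *Let $L/n\to\alpha>\kappa$, $\delta\le1/L$ and $\beta\in[0,1)$. For each $\epsilon\in(0,1)$ there is $c_1$ such that the following holds for all large $n$ and every plant in $\mathcal C(n,\rho)$. With probability at least $1-\epsilon$, all $k\ge c_1(n/\delta)^{1/(1-\beta)}$ satisfy*
$$\|\hat H_k-H\|\le\epsilon,\qquad\operatorname{eff}(U_{k,*})\ge1-\epsilon,\qquad|\operatorname{tr}(U_{k,*}\mathcal X)-\delta|\le\epsilon\delta.$$

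*Proof.* The estimate of $\mathcal X$ is at least $I$, so $U_{k,*}\le\delta I$ and Lemma 2 applies. The truncation error tends to zero by Lemma 1(a). For large $c_1$, Markov's inequality gives $\|\hat H_k-H\|\le\epsilon/(48p)$ for all the stated $k$, with probability at least $1-\epsilon$. Now apply (9). ∎

For $\delta=n^{-30}$, this design settles in polynomial time on the plants of Theorem 2.

## V. Numerical Values

The table evaluates (5) for the window $3n-1$. The last row is the asymptotic factor by which each additional state multiplies $\delta T^\circ$ in Theorem 1.

| $\rho$ | 0.6 | 0.7 | 0.8 | 0.9 |
|---|---|---|---|---|
| Critical window | $4n$ | $5.67n$ | $9n$ | $19n$ |
| $\Psi(3)$ | 0.28 | 0.83 | 1.67 | 3.13 |
| $e^{\Psi(3)}$ | 1.3 | 2.3 | 5.3 | 22.8 |

## VI. Conclusion

A window of $3n-1$ exact Markov parameters determines the impulse response. With noisy estimates, weak watermarks and block updates, the window needed for efficient learning is instead asymptotic to $n(1+\rho)/(1-\rho)$. For $\rho>1/2$ and a polynomially small budget, the original algorithm is also exponentially slow in the worst case.

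Several questions remain open. For unknown poles, the exponent is only located between $\Psi(\alpha)$ and $2\Psi(\alpha/2)$, for $\alpha>2$. We have not treated the critical case $\alpha=\kappa$ or budgets independent of $n$. We also do not claim that the fitting step of [1] is efficient for $\rho<1/2$.

## Appendix A: Proof of Lemma 1

We need the classical growth estimate for incomplete polynomials and its sharpness [11], [12]. A proof is included for completeness.

**Lemma 3.** *Let $1<\alpha<\kappa$ and $\mathcal I=[\alpha^{-2},1]$.*

*(i) If a polynomial $W$ of degree at most $\alpha N$ is divisible by $u^N$, then $|W(\kappa^{-2})|\le e^{-N\Psi(\alpha)}\max_{\mathcal I}|W|$.*

*(ii) For each $\epsilon>0$ there are $N$ and a nonzero real polynomial $S$, with $N+2\deg S\le\alpha N$, such that $W=u^NS^2$ satisfies $\max_{[0,1]}W\le e^{N(\Psi(\alpha)+\epsilon)}W(\kappa^{-2})$.*

*Proof.* The function $s=\sqrt{(\alpha^{-2}-u)/(1-u)}$ maps the complement of $\mathcal I$ in the sphere conformally onto the right half-plane. Put
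$$\Phi(u)=\alpha\log\Big|\frac{1+s}{1-s}\Big|-\log\Big|\frac{1+\alpha s}{1-\alpha s}\Big|.$$
This function extends continuously by zero to $\mathcal I$. The difference $\Phi-\log|u|$ is harmonic in $\mathbb C\setminus\mathcal I$, and $\Phi-\alpha\log|u|$ is bounded at infinity. Also $\Phi(\kappa^{-2})=-\Psi(\alpha)$, and convexity of $\operatorname{artanh}$ gives $\Phi\le0$ on $[0,1]$.

Part (i) is the maximum principle for $\log|W|-N\Phi$, which is subharmonic and bounded above off $\mathcal I$.

For (ii), the derivative of $\Phi$ with respect to $\operatorname{Re}s$ at $s=iy$, $y\ne0$, is
$$\frac{2\alpha}{1+y^2}-\frac{2\alpha}{1+\alpha^2y^2}>0.$$
Thus $\Phi\ge0$ near each interior point of $\mathcal I$, and $\Phi$ is subharmonic there. The endpoints are removable by continuity. The Riesz representation gives
$$\Phi(u)=\log|u|+\int\log|u-t|\,d\mu(t)+c,$$
where $\mu$ is a positive measure on $\mathcal I$ of mass $\alpha-1$.

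Choose monic polynomials $S_N$ with $\lfloor(\alpha-1)N/2\rfloor$ zeros in $\mathcal I$, so that $2/N$ times the zero counting measure converges weakly to $\mu$. Put $W_N=u^NS_N^2$. Then
$$N^{-1}\log W_N(\kappa^{-2})\to-\Psi(\alpha)-c.$$
If $u_N\to u$ in $[0,1]$, upper semicontinuity of the kernel gives $\limsup N^{-1}\log W_N(u_N)\le\Phi(u)-c\le-c$. Compactness proves (ii). ∎

Below, $\hat h(z)=\sum_\tau h_\tau z^\tau$ denotes the generating function of $h$.

**Proof of (a).** Write $\hat h=P/\prod_i(1-\lambda_iz)$ with $\deg P<n$. The function $P/\prod_i(z-\bar\lambda_i)$ is analytic outside the unit disc, including infinity. It has the same modulus as $\hat h$ on the unit circle, so its mean square on any larger circle is at most $\|h\|^2$. For $|z|=r\in(1,1/\rho)$,
$$\frac{|z-\bar\lambda_i|}{|1-\lambda_iz|}\le\frac{r-\rho}{1-\rho r}.$$
Parseval's identity on this circle gives
$$\sum_{\tau\ge L}h_\tau^2\le r^{-2L}\Big(\frac{r-\rho}{1-\rho r}\Big)^{2n}\|h\|^2.$$
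At $r=1$, the fraction equals $1$ and has derivative $\kappa<\alpha$. A fixed $r$ close to $1$ proves (a).

**Proof of (c).** Let $\mathcal K$ be the space of real sequences $\rho^\tau P(\tau)$ with $\deg P<n$. Let $\eta_0>0$ be the minimum of $\|h\|_L^2$ over its unit sphere.

The generating functions $\sqrt{1-\rho^2}\,(z-\rho)^j/(1-\rho z)^{j+1}$, $0\le j<n$, give an orthonormal basis of $\mathcal K$. Each equals $\sqrt\kappa$ at $z=1$. Thus, on $\mathcal K$,
$$\Big|\sum_{\tau\ge0} h_\tau\Big|^2\le\kappa n\|h\|^2\le\frac{\kappa n}{\eta_0}\|h\|_L^2.$$
There is therefore $f\in\mathbb R^L$ with $\|f\|^2\le\kappa n/\eta_0$ such that $\sum_{\tau<L}f_\tau h_\tau=\sum_{\tau\ge0}h_\tau$ on $\mathcal K$. Equivalently, $\hat f(z)-1/(1-z)$ vanishes to order $n$ at $\rho$.

The real polynomial $q(z)=1-(1-z)\hat f(z)$ has degree at most $L$, is divisible by $(z-\rho)^n$, and satisfies $q(1)=1$. On the unit circle, $|q|^2\le9\kappa nL/\eta_0$.

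On that circle, $|q|^2$ is a polynomial $W$ in the variable $u=|z-\rho|^2/(1+\rho)^2$. It has degree at most $L$ and is divisible by $u^n$. The variable $u$ ranges over $[\kappa^{-2},1]$ and equals $\kappa^{-2}$ at $z=1$. Lemma 3(i), with $\alpha=L/n$, yields
$$\eta_0\le9\kappa nL\,e^{-n\Psi(L/n)}.$$

Finally, a minimizer is a combination of the first $n-1$ derivatives of $\lambda\mapsto(\lambda^\tau)_\tau$ at $\rho$ and its value there. Finite differences approximate it in $\ell^2$ by sums of $n$ distinct exponentials with poles in $(0,\rho)$. Perturbing any zero coefficients and normalizing proves (c).

**Proof of (b).** The upper bound follows from (c). For the lower bound, fix $\alpha'\in(1,\alpha)$ and $\epsilon\in(0,1)$. Take $N$, $S$ and $W$ from Lemma 3(ii) for $\alpha'$.

Divide the disc of radius $\rho$ into finitely many cells of diameter at most $\epsilon(1-\rho)$. Arrange the poles of $h$ in groups of $N$, each group lying in one cell. Only $O(1)$ poles are left over.

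Fix $z_0$ with $|z_0|=1$. For a group containing the pole $\lambda$, put
$$u(z)=\frac{(z-\lambda)(z^{-1}-\bar\lambda)}{\kappa^2|z_0-\lambda|^2}.$$
On the unit circle, $0\le u\le1$, and $u(z_0)=\kappa^{-2}$. The polynomial
$$\Big(\frac z{z_0}\Big)^{\deg S}\,\frac{S(u(z))}{S(\kappa^{-2})}\prod_{i\in\text{group}}\frac{z-\lambda_i}{z_0-\lambda_i}$$
has degree at most $\alpha'N$ and equals $1$ at $z_0$. Its squared modulus on the circle is at most
$$\Big(\frac{1+\epsilon}{1-\epsilon}\Big)^{2N}\frac{W(u(z))}{W(\kappa^{-2})}.$$

Multiply these polynomials together, including a factor $(z-\lambda_i)/(z_0-\lambda_i)$ for each leftover pole. For large $n$, the product $q$ has degree at most $\alpha'n\le L$. It vanishes at all the poles and equals $1$ at $z_0$. Its maximum modulus on the circle satisfies
$$\|q\|_\infty^2\le O(1)\Big(\frac{1+\epsilon}{1-\epsilon}\Big)^{2n}e^{n(\Psi(\alpha')+\epsilon)}.$$

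The polynomial $\hat f=(1-q)/(1-\bar z_0z)$ has degree less than $L$, and its coefficients are bounded by $2L\|q\|_\infty$. Since $\hat f(\lambda_i)=1/(1-\bar z_0\lambda_i)$,
$$|\hat h(\bar z_0)|=\Big|\sum_{\tau<L}f_\tau h_\tau\Big|\le2L^{3/2}\|q\|_\infty\|h\|_L.$$
The bound on $\|q\|_\infty$ is uniform in $z_0$, and $\|h\|\le\max_{|z|=1}|\hat h(z)|$. Let $n\to\infty$, then $\epsilon\to0$ and $\alpha'\to\alpha$. ∎

## Appendix B: Proof of Theorem 2

We stop the algorithm at times when its estimates are close to a multiple of a standard Gaussian vector, whatever the feedback has done. Accuracy at different such times would force one fixed distribution to concentrate on disjoint intervals. Since $F$ may be ill-conditioned, we first need a stability estimate.

**Lemma 4.** *Let $P$ be a real polynomial of degree at most $D$ on $\mathbb R^L$, let $G$ be standard Gaussian, and let $\ell>0$. With probability at least $1-2LD^3/\ell$,*
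$$|P(G+x)-P(G)|\le\big(e^{\ell\sqrt L\|x\|}-1\big)|P(G)|\quad\text{for all }x.$$

*Proof.* Let $f$ be a univariate polynomial of degree at most $D$. If $|f'(t)|>\ell|f(t)|$, then $t$ is within $D/\ell$ of a root. This event has Gaussian probability at most $D^2/\ell$.

Now let $f$ be vector-valued, and let $a$ be an independent standard Gaussian vector. If $\|f'(t)\|>\ell\|f(t)\|$, then $|a^Tf'(t)|>\ell|a^Tf(t)|$ with probability at least $1/2$. This is because the projections of $a$ on two unit vectors are exchangeable. The vector event therefore has probability at most $2D^2/\ell$.

Apply this in each coordinate to the arrays $\nabla^jP$ of all partial derivatives of order $j<D$. With the stated probability,
$$\|\nabla^{j+1}P(G)\|_F\le\ell\sqrt L\,\|\nabla^jP(G)\|_F\quad\text{for all }j.$$
Taylor's formula completes the proof. ∎

**Step 1: the function $F$.** By Cramer's rule, the entries of $\theta$ are ratios of homogeneous polynomials of degree $2n$ in $h$, with a common denominator.

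Let $\hat A$ be the companion matrix that advances $n$ consecutive terms of the fitted recurrence. Let $\mathcal O$ have the rows $e_1^T\hat A^\tau$, $\tau<L=3n-1$. Then $F=x^T\Gamma x$, where
$$x=(\mathcal O^T\mathcal O)^{-1}\mathcal O^Th,\qquad\Gamma=\hat A^T\Gamma\hat A+e_1e_1^T.$$
To check this, expand $x$ in the eigenvectors $(1,\hat\lambda_i,\dots,\hat\lambda_i^{n-1})^T$; the coefficients are the $\Omega_i$.

Solving for $x$ and $\Gamma$ gives numerators and common denominators of degree $O(n^2)$ in $\theta$. Wherever it is defined, $F$ therefore equals $P_1/P_2$ for fixed nonzero polynomials of degree $O(n^3)$. Moreover, $F(th)=t^2F(h)$.

**Step 2: stopping times.** Use the plant (6) with $g$ from Lemma 1(c). Let $K=\lceil e^{\gamma n}\rceil$, and let $\mathcal E$ be the event that all steps $k\ge K$ are accurate. Fix $\gamma'$ with $(1+\beta)\gamma<\gamma'<\Psi(3)$, and consider the levels
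$$\Lambda=10^{4i}e^{\gamma'n},\qquad1\le i\le\sqrt n.$$
For large $n$, every level satisfies
$$\Lambda\ge2(K+1)^{1+\beta},\qquad\Lambda\|g\|_L^2\le1,\qquad\log\Lambda=O(n).$$
All estimates below are uniform over the levels. They involve only times up to four times the largest level, so we may take $\vartheta=v$.

Put $u_s=U_s/\delta\in[(s+1)^{-\beta},2]$, and define
$$\sigma=\min\Big\{k:\sum_{s<k}u_s^{-1}\ge\Lambda\Big\}.$$
Then $\sigma\le3\Lambda$. For $s<3\Lambda$ we have $u_s^{-1}\le\nu:=(4\Lambda)^\beta$, and $\nu/\Lambda$ is exponentially small in $n$. Hence
$$\Lambda\le\sum_{s<\sigma}u_s^{-1}\le\Lambda+\nu\le2\Lambda.\tag{10}$$

Let $S_k=\sqrt\delta\,(k+1)(H_{k,\tau})_{\tau<L}$. On $\mathcal E$, we have $u_s\ge1/3$ for $s>K$, while the times $s\le K$ contribute at most $\Lambda/2$ to (10). Thus $\sigma>K$ and $\sigma\ge\Lambda/6$. Accuracy of step $\sigma$ gives $F(H_{\sigma,\cdot})\in[1/2,2]$. By homogeneity,
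$$F(S_\sigma/\sqrt\Lambda)\in[\delta\Lambda/72,\ 32\delta\Lambda]\quad\text{on }\mathcal E.\tag{11}$$

**Step 3: the plant contributes little.** Put $\chi_s=\zeta_s/\sqrt{u_s}$, with $\chi_s=0$ for $s<0$, and define
$$\psi_t=(\chi_{t-1},\dots,\chi_{t-L})^T,\qquad M_k=\sum_{t\le k}v_t\psi_t.$$
The event $\{s<\sigma\}$ is determined before $\zeta_s$ is drawn. So (10) gives $\mathbb E\sum_{s<\sigma}\chi_s^2\le2\Lambda$. By (8), coordinate $\tau$ of $S_\sigma-M_\sigma$ equals
$$\sum_{s<\sigma-\tau}\pi_s\chi_s+\sum_{j\le\tau}g_j\sum_{s<\sigma-\tau}\phi_{s+\tau-j}\chi_s,\qquad\pi_s=\sum_{j>\tau}g_j\phi_{s+\tau-j}.$$

By Doob's inequality, (10) and (7), the first term has second moment at most
$$4\,\mathbb E\sum_{s<\sigma}\pi_s^2/u_s\le8\Lambda\,\mathbb E\max_{s<3\Lambda}\pi_s^2=O(\delta\Lambda\log\Lambda).$$
In the second term, each inner sum has mean absolute value $O(\sqrt\delta\,\Lambda)$ by Cauchy–Schwarz. Also $\sum_{j<L}|g_j|\le\sqrt{L/\Lambda}$. Summing over the coordinates gives
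$$\mathbb E\|S_\sigma-M_\sigma\|/\sqrt\Lambda=O(n^{3/2}\sqrt\delta)=O(n^{-27/2}).\tag{12}$$

**Step 4: the noise term is nearly Gaussian.** Let $V_k=\sum_{t\le k}\psi_t\psi_t^T$. Entry $(\tau,\tau+d)$ of $V_\sigma$ is $\sum_{s<\sigma-\tau}\chi_s\chi_{s-d}$. Extending this sum to $s<\sigma$ changes it by at most $L\max_{s<3\Lambda}\chi_s^2$, which has mean $O(L\nu\log\Lambda)$.

For $d>0$, the extended sum is a martingale sum with variance at most $2\nu\Lambda$. For $d=0$, it differs from the sum in (10) by $\sum_{s<\sigma}(\zeta_s^2-1)/u_s$, a martingale sum with variance at most $4\nu\Lambda$. It follows that $\mathbb E\|V_\sigma/\Lambda-I\|$ is exponentially small. With $\epsilon=n^{-30}$, we therefore have
$$\|V_\sigma-\Lambda I\|\le\epsilon\Lambda\tag{13}$$
with probability $1-o(1)$.

We now complete the covariance, a standard device in martingale limit theory. Let $\sigma'$ be the largest $k\le\sigma$ with $V_k\le(1+\epsilon)\Lambda I$. For an independent standard Gaussian vector $G'$, set
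$$G=\frac{M_{\sigma'}+\big((1+\epsilon)\Lambda I-V_{\sigma'}\big)^{1/2}G'}{\sqrt{(1+\epsilon)\Lambda}}.$$
Both $\psi_t$ and $\{t\le\sigma'\}$ are determined before $v_t$ is drawn. For each $x\in\mathbb R^L$, the process $\exp(ix^TM_k+\frac12x^TV_kx)$ stopped at $\sigma'$ is thus a bounded martingale with mean one. It follows that $G$ has characteristic function $e^{-\|x\|^2/2}$, so it is exactly standard Gaussian.

On the event (13), we have $\sigma'=\sigma$ and
$$\|M_\sigma/\sqrt\Lambda-G\|\le\epsilon\|G\|+\sqrt{2\epsilon}\,\|G'\|.$$
Together with (12), this shows that $\|S_\sigma/\sqrt\Lambda-G\|\le n^{-13}$ with probability $1-o(1)$.

**Step 5: comparison of the levels.** Apply Lemma 4 to $P_1$ and $P_2$ with $\ell=n^{11}$. The exceptional probability is $O(1/n)$, and $\ell\sqrt L\,n^{-13}\to0$. With probability $1-o(1)$, the values of $P_1/P_2$ at $G$ and at $S_\sigma/\sqrt\Lambda$ therefore agree within a factor $1+o(1)$. By (11),
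$$\Pr(\mathcal E)\le\Pr\Big(\frac{P_1(G)}{P_2(G)}\in[\delta\Lambda/100,\ 50\delta\Lambda]\Big)+o(1).$$
The law of $G$ does not depend on $\Lambda$, and the intervals belonging to different levels are disjoint. For one of the $\lfloor\sqrt n\rfloor$ levels, the probability on the right is at most $1/\lfloor\sqrt n\rfloor$. Hence $\Pr(\mathcal E)\to0$. ∎
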